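# The Size of an Integer Projection: Scenarios versus Roundings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Williams and Hooker showed that projecting $n$ variables out of an integer programme (IP) leaves a finite union of scenarios, and yields a value function with roundings nested to depth at most $n$. We determine how many scenarios are needed when each may contain $k$ roundings, together with any number of inequalities and of congruences in the right-hand sides. Let the constraint matrix have $m$ rows, full column rank $n\ge2$, and $n\times n$ minors at most $\Delta$ in absolute value. For fixed $n$ and $k$, the worst-case number of scenarios is $\Theta(m^n\Delta^{1-k/n})$ if $1\le k<n$, and $\Theta(m^n\log^{n-1}\Delta)$ if $k\ge n$. The upper bounds hold for all $m$ and all $\Delta\ge2$, and use no nesting. The lower bounds assume $m\ge2n$ and $\Delta\ge m^{2n^3}$, and allow arbitrary nesting. The construction also gives a value function of depth one with $O(m^n\log^{n-1}\Delta)$ terms for fixed $n$.

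*Keywords:* integer programming, projection, value function, lattice basis reduction, lower bounds

## 1. Introduction

We study the size of the description that results when the variables of an IP are projected out. Williams and Hooker [20] proved that the projection can be written with inequalities, congruences and auxiliary variables of finite domain. Each setting of the auxiliary variables is a *scenario*. They also obtained a value function that is a minimum over scenarios, with roundings nested to depth at most $n$. This leaves the questions of how many scenarios are required, and how many can be saved by rounding.

We first give a projection method that removes all $n$ variables at once. It rounds a basic solution of the linear relaxation in a suitable lattice basis, and adds a vector of auxiliary variables bounded by $2n^3$. A short list of lattice bases serves every right-hand side and every objective. For fixed $n$, and a matrix of full column rank with $m$ rows and $n\times n$ minors bounded by $\Delta$, there are $O(m^n\log^{n-1}\Delta)$ scenarios. Each has $n$ roundings, none of them nested. If only $k$ roundings are permitted, where $1\le k<n$, a variant with congruences uses $O(m^n\Delta^{1-k/n})$ scenarios.

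We then show that both counts are optimal in the worst case, up to constant factors, for fixed $n\ge2$ and $k$, provided $m\ge2n$ and $\Delta\ge m^{2n^3}$. The lower bounds apply to every description by such scenarios, including those that never exhibit an integer solution. There is therefore a threshold at $n$ roundings. Below it, the number of scenarios grows as a power of $\Delta$. Above it, neither nesting nor any fixed number of extra roundings saves more than a constant factor.

After reviewing earlier work, we define scenarios and state the main theorem. Sections 4–6 give the constructions and the value function, and Sections 7–8 give the lower bounds.

## 2. Previous Work

Integer Fourier–Motzkin elimination was introduced by Williams [19] and developed in [20], where no bound on the number of scenarios is proved. Haase et al. [8] eliminate a whole block of variables in singly exponential time. They use congruences without roundings, and their bound is exponential in the encoding length even for fixed $n$. At the other extreme, Blair and Jeroslow [4] describe the feasible right-hand sides by one system of Chvátal inequalities, with no restriction on the number of roundings.

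The closest work is that of Kannan [11] and Eisenbrand and Shmonin [6]. They show that for fixed $n$, feasibility can be decided by testing polynomially many points $U\lceil T(b)\rceil$, with $U$ unimodular and $T$ affine. This unnested form is due to them. Theorem 4.1 of [6] divides the right-hand sides into $O((m^{2n}\phi^{n-1})^{n g(n)})$ regions with boundedly many test points each. Here $\phi$ is the largest encoding length of a column and $g(n)$ is a product of $n$ flatness constants. Our count is $O(m^n\phi^{n-1})$, which is below even their bound $O(m^{2n}\phi^{n-1})$ for a single step of the recursion. We do not construct their partition, which they need for deciding $\forall\exists$ sentences. Nguyen and Pak [14] show that a partition of this kind can require exponentially many regions if the regions must be polyhedra.

For a single right-hand side, Cook et al. [5] bound the number of vertices of the integer hull by $O(m^n\phi^{n-1})$, where $\phi$ now measures the inequalities. Bárány, Howe and Lovász [3] show that the exponent $n-1$ is necessary; see also [18]. Ari and Hildebrand [1] give a candidate set whose size is independent of the right-hand side, although its members are found by solving IPs for that right-hand side. Lower bounds on vertices do not settle our question, since a projection need not identify any vertex. We know of no earlier tight bound on the number of scenarios for a given number of roundings.

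Several of our tools are borrowed. Grouping slacks by powers of two and reflecting about a vertex go back to Shevchenko [16] and Hayes and Larman [9], and a bound on the product of the slacks goes back to Gomory [7]. Rounding in a reduced basis is due to Babai [2], and our estimate for a reduced dual basis is that of Lagarias, Lenstra and Schnorr [12]. The lower bounds use the pigeonhole argument for Bohr sets [17] and the parity argument for midpoints [13].

## 3. Scenarios and Roundings

We consider the IP
$$\min\{cx \mid Ax\ge b,\ x\in\mathbb Z^n\},\tag{1}$$
where $A$ is an integer $m\times n$ matrix of rank $n$ with rows $a_i$. A *basis* is a set $B$ of $n$ independent rows, and we suppose $|\det A_B|\le\Delta$ for every basis. Treating $b$ as variable and projecting out $x$ gives
$$F(A)=\{b\in\mathbb Z^m \mid Ax\ge b\text{ for some }x\in\mathbb Z^n\}.$$
The projection of an integer system $Ax+A'y\ge b$ onto $y$ is obtained by substituting $b-A'y$ for $b$.

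As an illustration, take the system $b_1\le\Delta x\le-b_2$. Its projection is the union of the $\Delta$ scenarios
$$b_1+u\equiv0\pmod\Delta,\qquad b_1+u+b_2\le0\qquad(u=0,\dots,\Delta-1).$$
With one rounding, the single inequality $\Delta\lceil b_1/\Delta\rceil+b_2\le0$ suffices.

In general, a *$k$-scenario* is the set of all $b\in\mathbb Z^m$ that satisfy a system consisting of

1. finitely many linear congruences in $b$, with integer coefficients and positive integer moduli;
2. definitions $z_j=\lceil f_j(b,z_1,\dots,z_{j-1})\rceil$ for $j=1,\dots,k$, where each $f_j$ is affine;
3. finitely many linear inequalities in $(b,z)$, strict or not.

The coefficients in items 2 and 3 may be arbitrary reals. The scenario is *unnested* if each $f_j$ depends only on $b$. Rounding to a multiple of a modulus counts as one rounding. The projected systems of [20] are unions of 0-scenarios.

Let $N_k(m,n,\Delta)$ be the least $N$ such that $F(A)$ is a union of at most $N$ $k$-scenarios for every matrix $A$ as above with at most $m$ rows. Throughout, constants in $O$, $\Omega$ and $\Theta$ depend only on $n$, except that those in $n^{O(n)}$ are absolute. Logarithms are to base 2 unless indicated.

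**Theorem 1.** *Let $m\ge n\ge2$ and $\Delta\ge2$. Then*
$$N_k(m,n,\Delta)=\begin{cases}O(m^n\Delta\log^{n-1}\Delta)&\text{if }k=0,\\ O(m^n\Delta^{1-k/n})&\text{if }1\le k<n,\\ O(m^n\log^{n-1}\Delta)&\text{if }k\ge n,\end{cases}$$
*and unnested scenarios with rational coefficients achieve these bounds. If $m\ge2n$ and $\Delta\ge m^{2n^3}$, then*
$$N_k(m,n,\Delta)=\begin{cases}\Omega(m^n\Delta^{1-k/n})&\text{if }0\le k<n,\\ \Omega\big((k+1)^{-4n}\,m^n\log^{n-1}\Delta\big)&\text{if }k\ge n.\end{cases}$$

The upper bounds follow from Theorems 2 and 3, and the lower bounds from Theorems 4 and 5. The bounds match for every fixed $k\ge1$. For $k=0$ they differ by a factor $\log^{n-1}\Delta$. Some dependence on $k$ in the last bound is unavoidable, because one scenario suffices when $k$ is unrestricted [4].

## 4. Projection by Rounding

The running example of [20] minimises $x_2$ subject to
$$2x_1+x_2\ge b_1,\qquad-5x_1-2x_2\ge b_2,\qquad-x_1+x_2\ge b_3.$$
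Rounding the basic solution for the first and third rows, and adding the offset $(-1,1)$, gives
$$x(b)=\big(\lceil(b_1-b_3)/3\rceil-1,\ \lceil(b_1+2b_3)/3\rceil+1\big).$$
The condition $Ax(b)\ge b$ defines a 2-scenario contained in $F(A)$. At $b=(13,-30,5)$ it supplies the optimal solution $(2,9)$.

Small offsets are not always enough in the original coordinates. If we minimise $x_2$ subject to $\Delta x_1\ge1$ and $x_2-\Delta x_1\ge0$, the basic solution is $(1/\Delta,1)$ and the integer optimum is $(1,\Delta)$. In the coordinates $(x_1,x_2-\Delta x_1)$, however, rounding gives the optimum exactly. We will see that the orders of magnitude of the slacks determine suitable coordinates.

Call a vector $e\in\mathbb Z_{\ge0}^B$ *free* for the basis $B$ if no nonzero $y\in\mathbb Z^n$ satisfies
$$|a_iy|<2^{e_i}/n\quad\text{for all }i\in B.\tag{2}$$
Put $\ell=\lfloor\log(n^n\Delta)\rfloor$. We recall that the integer hull of $\{x\mid Ax\ge b\}$ is a polyhedron [15]. Since $A$ has rank $n$, it has a vertex whenever it is nonempty, and a finite optimum of (1) is attained at a vertex.

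**Lemma 1.** *(i) Every free vector satisfies $\sum_{i\in B}e_i\le\ell$.*

*(ii) Let $b\in\mathbb R^m$, and let $x$ be a vertex of the integer hull. There are a basis $B$ and a vector $e$, free for $B$, such that*
$$0\le a_ix-b_i<2^{e_i+1}\quad\text{for all }i\in B.\tag{3}$$

*Proof.* (i) The real solutions of (2) form a symmetric convex set of volume $2^n\,2^{\sum e_i}/(n^n|\det A_B|)$. By Minkowski's theorem this volume is at most $2^n$.

(ii) Let $w_i=\lfloor a_ix-b_i\rfloor+1$ for every row. Choose $B$ to maximise $|\det A_B|/\prod_{i\in B}w_i$. By Cramer's rule, each $a_j/w_j$ is a linear combination of the vectors $a_i/w_i$, $i\in B$, with coefficients in $[-1,1]$.

Set $e_i=\lfloor\log w_i\rfloor$, so that (3) holds. If an integer vector $y$ satisfies (2), then $|a_iy|/w_i<1/n$ for $i\in B$, and hence $|a_jy|<w_j$ for all $j$. By integrality, $|a_jy|\le w_j-1\le a_jx-b_j$. Thus $x+y$ and $x-y$ are both feasible. Since $x$ is a vertex, $y=0$. □

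The next lemma recovers a point from rough information about its slacks. We state it for every dimension $k\le n$, for use in Section 6.

**Lemma 2.** *Let $C$ be a nonsingular integer $k\times k$ matrix, where $1\le k\le n$, and let $e\in\mathbb Z_{\ge0}^k$. Suppose no nonzero $y\in\mathbb Z^k$ has $|(Cy)_i|<2^{e_i}/n$ for all $i$. Then there is a unimodular matrix $U$ with the following property. Whenever $y\in\mathbb Z^k$ and $r\in\mathbb R^k$ satisfy $0\le(Cy-r)_i<2^{e_i+1}$ for all $i$,*
$$y=U\big(\lceil(CU)^{-1}r\rceil+u\big)\quad\text{for some }u\in\mathbb Z^k\text{ with }\|u\|_\infty\le2n^3.$$

*Proof.* Let $E=\operatorname{diag}(2^{e_i}/n)$ and $\Lambda=E^{-1}C\mathbb Z^k$. By hypothesis, every nonzero vector of $\Lambda$ has Euclidean length at least 1.

Take a Korkine–Zolotarev basis $d_1,\dots,d_k$ of the dual lattice $\Lambda^*$. This means that the Gram–Schmidt coefficients are at most $1/2$ in absolute value, and that each Gram–Schmidt vector $\hat d_j$ is a shortest nonzero vector in the projection $\Lambda_j$ of $\Lambda^*$ onto $H_j=\{d_1,\dots,d_{j-1}\}^\perp$.

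The dual of $\Lambda_j$ within $H_j$ is $\Lambda\cap H_j$. By Minkowski's theorem, a lattice of rank $\rho$ has a nonzero vector of length at most $\sqrt\rho$ times the $\rho$th root of its determinant. Applying this to both lattices and multiplying gives $\|\hat d_j\|_2\le n$. Hence $\|d_j\|_2\le n^{3/2}$ and $\|d_j\|_1\le n^2$.

The rows of $C^{-1}E$ are also a basis of $\Lambda^*$. The matrix with rows $d_j$ is therefore $(CU)^{-1}E$ for some unimodular $U$. Now
$$U^{-1}y-(CU)^{-1}r=\big((CU)^{-1}E\big)\,E^{-1}(Cy-r).$$
The entries of $E^{-1}(Cy-r)$ lie in $[0,2n)$, so those on the left are less than $2n^3$ in absolute value. The integer vector $u=U^{-1}y-\lceil(CU)^{-1}r\rceil$ thus satisfies $\|u\|_\infty\le2n^3$. □

The projection procedure is now as follows.

1. For each basis $B$, list the free vectors $e$ that are maximal in the componentwise order.
2. For each such pair $(B,e)$, obtain $U$ from Lemma 2 with $C=A_B$.
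3. For each $u\in\{-2n^3,\dots,2n^3\}^n$, form the *candidate*
$$x^{B,e,u}(b)=U\big(\lceil(A_BU)^{-1}b_B\rceil+u\big).\tag{4}$$

**Theorem 2.** *The number of candidates is at most*
$$\binom mn\binom{\ell+n-1}{n-1}(4n^3+1)^n\ \le\ n^{O(n)}\binom mn(1+\log\Delta)^{n-1}.\tag{5}$$
*For every $b\in\mathbb R^m$, each vertex of the integer hull is the value at $b$ of some candidate. In particular,*

*(a) $Ax\ge b$ has an integer solution*

*if and only if*

*(b) $Ax^{B,e,u}(b)\ge b$ for some candidate.*

*Proof.* Two distinct maximal free vectors for $B$ must differ in their first $n-1$ entries. By Lemma 1(i), there are at most $\binom{\ell+n-1}{n-1}$ choices for these entries, which gives (5).

Given a vertex $x$, take $B$ and $e$ from Lemma 1(ii). Increasing $e$ to a maximal free vector preserves (3). Lemma 2 with $r=b_B$ then expresses $x$ in the form (4).

(a) ⇒ (b). The integer hull is nonempty and therefore has a vertex.

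(a) ⇐ (b). Every candidate takes integer values. □

Each system in (b) is an unnested $n$-scenario. This proves the upper bound of Theorem 1 for $k\ge n$.

## 5. A Value Function

Since the candidates include every vertex, one list serves for all objectives. If $c$ is not a nonnegative combination of the rows of $A$, then (1) is unbounded whenever it is feasible. Otherwise Theorem 2 gives the following.

**Corollary 1.** *If $c$ is a nonnegative combination of the rows of $A$, the optimal value of (1) for every $b\in\mathbb R^m$ is*
$$v(b)=\min_{B,e,u}\big\{c\,x^{B,e,u}(b)\ \big|\ Ax^{B,e,u}(b)\ge b\big\},\tag{6}$$
*where an empty minimum is $+\infty$.*

The depth of rounding in (6) is one, compared with $n$ in [20], and the domains of the auxiliary variables $u$ do not depend on $A$. The terms may have negative coefficients, and so need not be Chvátal functions. The integer vectors at which $v$ is finite form $F(A)$. The lower bounds of Theorem 1 therefore apply to any value function written as a minimum of finite terms, each restricted to a $k$-scenario.

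The list can be computed in time bounded by (5), multiplied by $n^{O(n)}$ and a polynomial in the encoding length of $A$. For each basis we test the $\binom{\ell+n}{n}$ vectors allowed by Lemma 1(i). Each test consists of $n$ integer feasibility problems in $n$ variables, obtained by adding $y_j\ge1$ to (2) for $j=1,\dots,n$. Kannan's algorithms [10] solve these problems, and find Korkine–Zolotarev bases, in time $n^{O(n)}$ times a polynomial.

## 6. Projection with Fewer Roundings

When only $k<n$ roundings are allowed, we enumerate the $n-k$ smallest slacks of the basis exactly. This imposes congruences on $b$ and leaves a problem in $k$ variables. For each basis $B$ and each free vector $e$, maximal or not, we proceed as follows.

1. Let $J\subseteq B$ consist of $n-k$ rows with the smallest $e_i$, and let $J'=B\setminus J$.
2. Use the Hermite normal form to find a unimodular matrix $[V'\ V]$ with $A_JV=0$ and $A_JV'$ nonsingular. Put $P=V'(A_JV')^{-1}$. Then $A_Jx=r$ has an integer solution exactly when $Pr$ is integral, in which case the solutions are $Pr+Vy$ for $y\in\mathbb Z^k$.
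3. Put $C=A_{J'}V$. Since $A_JV=0$ and $e$ is free, $C$ and $e_{J'}$ satisfy the hypotheses of Lemma 2. Let $U$ be the resulting matrix.
4. For each integer vector $s_J$ with $0\le s_i<2^{e_i+1}$, and each $u\in\{-2n^3,\dots,2n^3\}^k$, put
$$x^0(b)=P(b_J+s_J),\qquad x(b)=x^0(b)+VU\Big(\big\lceil(CU)^{-1}(b_{J'}-A_{J'}x^0(b))\big\rceil+u\Big).$$
Generate the scenario defined by $x^0(b)\in\mathbb Z^n$ and $Ax(b)\ge b$.

If $k=0$, we omit step 3 and take $x(b)=x^0(b)$. The condition $x^0(b)\in\mathbb Z^n$ is a system of congruences in $b$, so the procedure generates unnested $k$-scenarios.

**Theorem 3.** *The union of these scenarios is $F(A)$. For $\Delta\ge2$, their number is $O(m^n\Delta^{1-k/n})$ if $1\le k<n$, and $O(m^n\Delta\log^{n-1}\Delta)$ if $k=0$.*

*Proof.* On each scenario, $x(b)$ is an integer solution. Conversely, let $b\in F(A)$. Take a vertex $x$ of the integer hull, and take $B,e$ from Lemma 1(ii). With $s_J=A_Jx-b_J$, the vector $x^0(b)$ is integral and $x=x^0(b)+Vy$ for an integer $y$. Lemma 2, with $r=b_{J'}-A_{J'}x^0(b)$, shows that $x=x(b)$ for some $u$.

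Let $\psi(e)$ denote the sum of the $n-k$ smallest entries of $e$. A pair $(B,e)$ generates $O(2^{\psi(e)})$ scenarios. Suppose first that $k=0$. At most $(\ell+1)^{n-1}$ free vectors have any given sum, so $\sum_e2^{\psi(e)}\le2^{\ell+1}(\ell+1)^{n-1}$, as required.

Now let $1\le k<n$. For a real vector $d$ with $\sum_id_i\le0$,
$$\frac{\psi(d)}{n-k}\le\frac1n\sum_id_i\le0,$$
and both inequalities are equations only if $d=0$. Since $\psi$ is continuous and positively homogeneous, compactness gives $\psi(d)\le-\gamma\|d\|_\infty$ on this half-space, for some $\gamma>0$ depending only on $n$. By Lemma 1(i), we may take $d=e-(\ell/n)\mathbf 1$. Thus
$$\sum_e2^{\psi(e)}\le2^{\ell(1-k/n)}\sum_{e\in\mathbb Z^n}2^{-\gamma\|e-(\ell/n)\mathbf 1\|_\infty}=O(\Delta^{1-k/n}).$$
Summing over the bases completes the proof. □

## 7. Hard Instances

The lower bounds use systems that ask whether a translate of a box contains a lattice point. We arrange that many differently shaped boxes each contain a point for a constant fraction of the translations. We will then show that one scenario can do little for more than a few shapes.

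From now on, assume $n\ge2$, $m\ge2n$ and $\Delta\ge m^{2n^3}$. Put
$$\mu=\lfloor m/(2n)\rfloor,\qquad\kappa=(2n)^{-n(n-1)/2},\qquad D=(2n\mu)^{n(n-1)/2}.$$
Let $\omega$ be the largest power of 4 with $\omega^n\le\kappa\Delta/(4\cdot9^n)$. Since $m\ge2n\ge4$ and $n(n-1)/2+3n+1\le n^3$, we have $\omega^n>\kappa\Delta/(4\cdot36^n)\ge\Delta/m^{n^3}$. Consequently
$$\omega^n=\Theta(\Delta),\qquad\omega\ge\Delta^{1/(2n)}\ge m^{n^2},\qquad\sqrt\omega\ge D.\tag{7}$$

We index rows by $T=T_1\cup\dots\cup T_n$, where $T_j=\{2j\mu+1,\dots,2j\mu+\mu\}$. A *shape* is a pair $\sigma=(B,w)$. Here $B$ contains one element of each $T_j$, and the *widths* $w_i$, $i\in B$, are powers of 4 that are at least $\sqrt\omega$ and have product $\omega^n$. The shape is *cubical* if all widths equal $\omega$.

There are $\mu^n=\Omega(m^n)$ cubical shapes. There are $\Omega(m^n\log^{n-1}\Delta)$ shapes in all, because the first $n-1$ widths may be any powers of 4 in $[\sqrt\omega,\omega]$.

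Given a matrix $\bar A$ with rows $a_i$, $i\in T$, write $\Lambda_B=\bar A_B\mathbb Z^n$. Call a shape *sparse* if $\Lambda_B$ has no nonzero point $y$ with $|y_i|<4w_i$ for all $i\in B$.

**Lemma 3.** *For any family of shapes, there is an integer matrix $\bar A$ for which at least half of the family is sparse, all $n\times n$ minors are at most $\Delta$ in absolute value, and $|\det\bar A_B|\ge\kappa\Delta/2$ for every shape $(B,w)$.*

*Proof.* Let $A^0$ have rows $(1,i,\dots,i^{n-1})$ for $i\in T$. By the Vandermonde formula, its $n\times n$ minors are at most $D$ in absolute value, and $D_B=|\det A^0_B|\ge\kappa D$ for every shape.

Choose a prime $\pi$ with $\Delta/(2D)<\pi\le\Delta/D$, and a uniformly random nonzero $g\in(\mathbb Z/\pi\mathbb Z)^n$. Let the columns of $Y$ be a basis of the lattice $\{x\in\mathbb Z^n\mid gx\equiv0\pmod\pi\}$, and put $\bar A=A^0Y$. Since $|\det Y|=\pi$, the claims about minors hold.

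Fix a shape. The lattice $A^0_B\mathbb Z^n$ has index $D_B$ and contains $D_B\mathbb Z^n$. It therefore has $D_B^{n-1}$ points in any product of $n$ runs of $D_B$ consecutive integers. As $w_i\ge D_B$, the integer points with $|y_i|<4w_i$ for all $i$ are covered by at most $\prod_i(9w_i/D_B)$ such products. So at most $9^n\omega^n/D_B$ of them have the form $A^0_Bx$ with $x$ integral.

We also have $4w_i\le4\omega^n/D<\pi$. Hence no such nonzero $x$ vanishes modulo $\pi$, and each satisfies $gx\equiv0$ with probability at most $1/\pi$. The shape thus fails to be sparse with probability at most $9^n\omega^n/(\pi D_B)\le1/2$. Some $g$ therefore makes at least half of the family sparse. □

Let $A$ consist of $\bar A$ and $-\bar A$. It has rank $n$ and at most $m$ rows, and its $n\times n$ minors are bounded by $\Delta$. For a shape $\sigma$, a positive integer $W$ and $\beta\in\mathbb Z^T$, consider the system
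$$\beta_i\le a_ix\le\beta_i+w_i-1\quad(i\in B),\qquad\beta_i-W\le a_ix\le\beta_i+W\quad(i\notin B).\tag{8}$$
This is $Ax\ge b$ with $b=(\beta,-\beta)+b^*$, where $b^*$ depends only on $\sigma$ and $W$. If it has an integer solution, then
$$\beta_B+s\in\Lambda_B\quad\text{for some integer }s\text{ with }0\le s_i<w_i\ \ (i\in B).\tag{9}$$
For each positive integer $R$, choose $W$ so large that the converse holds for all shapes and all $\beta\in\{0,\dots,R-1\}^T$. This is possible because the rows in $B$ then confine $x$ to a bounded set.

Suppose $F(A)$ is the union of a finite family $\mathcal S$ of $k$-scenarios. Given $\sigma$ and $R$, say that $S\in\mathcal S$ *accepts* $\beta\in\mathbb Z^T$ if the right-hand side $b$ of (8) belongs to $S$. Every accepted $\beta$ satisfies (9).

Consider the proportion of $\{0,\dots,R-1\}^T$ that is accepted. There are finitely many pairs $(S,\sigma)$, so all these proportions converge along some sequence $R\to\infty$. Denote their limits by $\delta(S,\sigma)$. If $\sigma$ is sparse, the $\omega^n$ vectors $s$ in (9) are distinct modulo $\Lambda_B$. Therefore
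$$\sum_{S\in\mathcal S}\delta(S,\sigma)\ge\frac{\omega^n}{|\det\bar A_B|}=\Omega(1)\quad\text{for every sparse }\sigma.\tag{10}$$

## 8. Lower Bounds

We now fix a scenario $S\in\mathcal S$ and bound its total contribution to (10) over many shapes.

Let $M$ be the lattice of those $h\in\mathbb Z^T$ for which $(h,-h)$ satisfies the homogeneous form of the congruences of $S$. Let $I$ be its index. For any $\sigma$ and $W$, the vectors $\beta$ that satisfy the congruences form a coset of $M$ or the empty set. Thus $\delta(S,\sigma)\le1/I$.

The roundings of $S$ are characterised by $0\le z_j-f_j<1$. Their values therefore form the unique integer vector $z=z(\beta)$ with
$$Gz-L\beta-\tau\in[0,1)^k,\tag{11}$$
where $G$ is lower triangular with unit diagonal and records the nesting. Only $\tau$ depends on $\sigma$ and $W$. The lattice $M$ and the matrices $G$ and $L$ are common to all shapes, and this is what limits the scenario.

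For a positive integer $p$, call $h\in M$ a *$p$-period* if $\|G\zeta-Lh\|_\infty\le1/p$ for some $\zeta\in\mathbb Z^k$. When $k=0$, every $h\in M$ qualifies. Call a sparse shape *$p$-heavy* if $\delta(S,\sigma)>2^k/p$. If a $p$-heavy shape exists, then $I<p$.

**Lemma 4.** *(i) Any set of more than $Ip^k$ vectors in $\mathbb Z^T$ has two distinct members that differ by a $p$-period.*

*(ii) If $(B,w)$ is $p$-heavy, no $p$-period $h$ satisfies*
$$1\le\max_{i\in B}|h_i|/w_i\le3.\tag{12}$$

*Proof.* (i) For each vector $h$ in the set, choose the integer $\zeta$ with $G\zeta-Lh\in[0,1)^k$. Classify $h$ by its coset of $M$ and by the subcube of side $1/p$ that contains this point. Two vectors fall in the same class.

(ii) Suppose a $p$-period $h$ satisfies (12). Then $\beta$ and $\beta+h$ are never both accepted. Otherwise (9) would give a point $h_B+s'-s$ of $\Lambda_B$. By (12), this point is nonzero and its entries are less than $4w_i$ in absolute value, contrary to sparseness.

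Let $\eta=G\zeta-Lh$ with $\|\eta\|_\infty\le1/p$. Fix $\beta$, and put $z'(j)=z(\beta+jh)-j\zeta$ for $j=0,\dots,p-1$. By (11),
$$z_i'(j)=\Big\lceil(L\beta+\tau)_i-j\eta_i-\sum_{l<i}G_{il}z_l'(j)\Big\rceil.$$
On an interval of values of $j$ where $z_1',\dots,z_{i-1}'$ are constant, the argument of this ceiling is monotone and varies by less than 1. So $z_i'$ changes at most once there. By induction, $\{0,\dots,p-1\}$ splits into at most $2^k$ intervals on which $z'$ is constant.

On each interval, $(b,z)$ is an affine function of $j$, and the congruences hold either always or never. The accepted values of $j$ in the interval are therefore consecutive. By the first paragraph, there is at most one.

Hence at most $2^k$ of the vectors $\beta,\beta+h,\dots,\beta+(p-1)h$ are accepted. Average over $\beta\in\{0,\dots,R-1\}^T$. Translation by $jh$ changes only a vanishing fraction of this cube as $R\to\infty$. We obtain $p\,\delta(S,\sigma)\le2^k$, a contradiction. □

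Each heavy shape thus excludes certain periods, while part (i) shows that periods are plentiful. It follows that there are few heavy shapes.

**Lemma 5.** *Let $q\ge2$ and $t\ge1$ be integers, and put $p=q^t$ and $r=(k+1)t+k$. Consider any set of $p$-heavy shapes whose widths are all divisible by $q$.*

*(i) At most $nr$ rows occur in their bases.*

*(ii) If $q=2$, each row occurs with at most $r$ different widths.*

*Proof.* We may assume the set is nonempty, so that $I<p$. Write $\mathbf e_i$ for the $i$th unit vector.

(i) If more than $nr$ rows occur, we can successively choose shapes $(B^j,w^j)$ and rows
$$i_j\in B^j\setminus(B^1\cup\dots\cup B^{j-1}),\qquad j=1,\dots,r.$$
Put $h^j=(w^j_{i_j}/q)\,\mathbf e_{i_j}$. The sums $\sum_j\alpha_jh^j$ with $\alpha_j\in\{0,\dots,q-1\}$ are distinct, and their number is $q^r=p(pq)^k>I(pq)^k$. Lemma 4(i) therefore gives a nonzero $pq$-period $h=\sum_j\lambda_jh^j$ with integers $|\lambda_j|<q$.

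Let $j$ be least with $\lambda_j\ne0$, and put $\nu=\lceil q/|\lambda_j|\rceil$. Since $\nu\le q$, the vector $\nu h$ is a $p$-period. The later rows $i_{j+1},\dots,i_r$ lie outside $B^j$, so the only nonzero entry of $\nu h$ in $B^j$ is at $i_j$. Because $q\le\nu|\lambda_j|<2q$, the vector $\nu h$ satisfies (12) for $(B^j,w^j)$. This contradicts Lemma 4(ii).

(ii) Suppose row $i$ occurs with widths $v_1>\dots>v_r$. The subset sums of the vectors $2v_j\mathbf e_i$ are distinct, and their number is $2^r>Ip^k$. Two of them differ by a $p$-period $h$. Let $j$ be the first index at which the two subsets differ. The widths are powers of 4, so $|h_i|$ is within $2v_j/3$ of $2v_j$. Thus $h$ satisfies (12) for a heavy shape with $w_i=v_j$, again a contradiction. □

**Theorem 4.** *If $n\ge2$, $m\ge2n$ and $\Delta\ge m^{2n^3}$, then for every $k\ge0$,*
$$N_k(m,n,\Delta)=\Omega\big((k+1)^{-4n}\,m^n\log^{n-1}\Delta\big).$$

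*Proof.* Apply Lemma 3 to the family of all shapes. The set $\Sigma$ of sparse shapes then has $\Omega(m^n\log^{n-1}\Delta)$ members.

Fix $S\in\mathcal S$ and $j\ge1$. The shapes in $\Sigma$ with $2^{-j}<\delta(S,\sigma)\le2^{1-j}$ are $2^{k+j}$-heavy. Apply Lemma 5 with $q=2$ and $t=k+j$, so that $r\le(k+1)^2(j+1)$. At most $nr^2$ pairs $(i,w_i)$ occur in these shapes. A shape is determined by its $n$ pairs, so there are at most $(nr^2)^n$ such shapes. Hence
$$\sum_{\sigma\in\Sigma}\delta(S,\sigma)\le n^n(k+1)^{4n}\sum_{j\ge1}2^{1-j}(j+1)^{2n}=O\big((k+1)^{4n}\big).$$
Summing over $S$ and comparing with (10) gives $|\mathcal S|=\Omega((k+1)^{-4n}|\Sigma|)$. □

When $k<n$, a scenario cannot cover a constant fraction of even one cubical shape.

**Lemma 6.** *If $0\le k<n$ and $\sigma$ is sparse and cubical, then $\delta(S,\sigma)=O(\omega^{k-n})$.*

*Proof.* Fix $R$ and the entries of $\beta$ outside $B$, and put $d=n+k$. Let $X\subseteq\mathbb Z^d$ consist of the points $(\beta_B,z(\beta))$ for which $\beta_B\in\{0,\dots,R-1\}^B$ and $\beta$ is accepted. Assume $X$ is nonempty. By (11), it is the intersection of a convex set $K$ with a coset of a lattice $\Gamma\subseteq\mathbb Z^d$ of rank $d$.

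At least $|X|/2^d$ points of $X$ are congruent to one another modulo $2\Gamma$, and the midpoint of any two of them belongs to $X$. Some $\xi\in X$ is therefore the midpoint of at least $|X|/4^d$ ordered pairs. Thus
$$Z=\{y\in\Gamma\mid\xi+y\in X,\ \xi-y\in X\}$$
has at least $|X|/4^d$ elements. Its convex hull $Q$ is symmetric, and $\xi+Q\subseteq K$.

By the usual volume argument in the span of $Q$, at most $(4\omega+1)^d\le(5\omega)^d$ translates of $Q/(2\omega)$ cover $Q$. Take the translate containing the most points of $Z$, and subtract one of these points from each of them. This gives
$$|\Gamma\cap(Q/\omega)|\ge|X|/(20\omega)^d.\tag{13}$$

Let $y=(h,\zeta)\in\Gamma\cap(Q/\omega)$. Then $\xi+jy\in X$ for $j=0,\dots,\omega$. Let $s^j$ be the corresponding vectors in (9). Each second difference $s^{j+1}-2s^j+s^{j-1}$ lies in $\Lambda_B$ and has entries less than $2\omega$ in absolute value. It vanishes by sparseness, and so $s^\omega-s^0=\omega(s^1-s^0)$. The entries on the left are less than $\omega$ in absolute value. Hence $s^1=s^0$, and therefore $h\in\Lambda_B$.

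Moreover $\|h\|_\infty<R/\omega$, because $\xi$ and $\xi+\omega y$ both belong to $X$. Also $h$ determines $\zeta$, because $\xi+y\in X$ and $z$ is a function of $\beta$. From (13) we conclude that
$$|X|\le(20\omega)^d\,\big|\Lambda_B\cap[-R/\omega,R/\omega]^n\big|.$$
This holds for every choice of the entries outside $B$. Dividing by $R^n$ and letting $R\to\infty$ gives
$$\delta(S,\sigma)\le\frac{(20\omega)^{n+k}(2/\omega)^n}{|\det\bar A_B|}=O(\omega^{k-n}).\qquad\square$$

**Theorem 5.** *If $n\ge2$, $m\ge2n$, $\Delta\ge m^{2n^3}$ and $0\le k<n$, then*
$$N_k(m,n,\Delta)=\Omega(m^n\Delta^{1-k/n}).$$

*Proof.* Apply Lemma 3 to the cubical shapes, and let $\Sigma$ consist of those that are sparse. Then $|\Sigma|\ge\mu^n/2$.

Fix $S\in\mathcal S$. Lemma 5(i), with $q=\omega$ and $t=n+1$, shows that $O(1)$ shapes in $\Sigma$ are $\omega^{n+1}$-heavy. By Lemma 6, they contribute $O(\omega^{k-n})$ to $\sum_{\sigma\in\Sigma}\delta(S,\sigma)$. By (7), the remaining shapes contribute at most $\mu^n2^k\omega^{-n-1}\le2^k\omega^{-n}$. Summing over $S$ and comparing with (10) gives
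$$|\mathcal S|=\Omega(\mu^n\omega^{n-k})=\Omega(m^n\Delta^{1-k/n}).\qquad\square$$

This completes the proof of Theorem 1.

## 9. Conclusion

We have shown that the projection and the value function of an IP of full column rank can be obtained by rounding basic solutions in a short list of lattice bases. For fixed $n\ge2$ and every fixed number $k\ge1$ of roundings per scenario, our constructions use the least possible number of scenarios in the worst case, up to a constant factor, when $m\ge2n$ and $\Delta\ge m^{2n^3}$. Each of the first $n$ roundings lowers the exponent of $\Delta$ by $1/n$. A factor $\log^{n-1}\Delta$ then remains, which no fixed number of further roundings can remove, however they are nested. We leave open the logarithmic factor for $k=0$, the best dependence on $n$ and $k$, and the range in which $\Delta$ is small relative to $m$.
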